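\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\RS}{\mathrm{RS}}

\title{Exact Solution of Stochastic Reach-Avoid Problems and General Linear
Programs in Strongly Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exact computation of optimal policies for Markov decision processes
under a reach-avoid safety constraint. We give a deterministic algorithm that
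uses $2^{O(\log^2N)}$ arithmetic operations and comparisons, where $N$ is the
number of state-action pairs. The bound does not involve the stopping time, the
safety margin, the transition probabilities or the costs. The algorithm solves
every real linear program with $N$ variables and constraints within the same
bound. On rational data, all intermediate numbers have polynomial length. This
answers Smale's ninth problem with ``quasi-polynomial'' in place of
``polynomial''. The method combines a recursion developed for mean-payoff games
with an online compression of the logarithms of the minors of the constraint
matrix.
\end{abstract}

\noindent\textit{Key words:} Constrained Markov decision processes, safety,
linear programming, strongly polynomial algorithms, scaling.

\section{Introduction}

A policy for a stochastic reach-avoid problem is $p$-safe if it visits the unsafe
set before the goal set with probability at most $p$. An optimal $p$-safe policy
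is obtained from a linear program (LP) over occupation measures
\cite{altman,WB}. Mazumdar, Wisniewski and Bujorianu \cite{MWB} build a safe
learning algorithm, pSRL, that solves such an LP in every episode. They close by
proposing Sinkhorn-type scaling as a way to speed up the entropy-regularized
version of this planning step.

Behind this lies an old question: can planning be done at a cost that depends
only on the numbers of states and actions \cite{LDK}? Safety problems have rare
transitions and long stopping times, and the known polynomial methods pay for
both. For general LPs, the question is Smale's ninth problem \cite{smale}. It
asks for an algorithm over the reals whose number of operations is polynomial in
the dimensions alone. We prove a quasi-polynomial bound for both problems.

\medskip\noindent\textbf{\textit{Related literature:}}

\textit{Learning with Safety Constraints:}
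LP-based planning underlies the algorithms of \cite{efroni,bura,yu,MWB}. Without
constraints, regret can be made entirely independent of the horizon; see
\cite{ZZFD} and the references there. Our subject is the computational
counterpart of this independence.

\textit{Policy Iteration:}
Policy iteration is strongly polynomial for a fixed discount factor, with a bound
that grows with the effective horizon \cite{ye}. It can take exponentially many
steps on total-cost problems \cite{fearnley}. The simplex method is strongly
polynomial when the transitions are deterministic \cite{postye}.

\textit{Linear Programming:}
The classical polynomial operation counts grow with the bit length of the data
\cite{khachiyan}. This dependence can be confined to the constraint matrix
\cite{tardos,VY,DHNV}. It can be removed when each row, or each column, has at
most two nonzero entries \cite{DKNOV}. Log-barrier interior point methods are not
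strongly polynomial \cite{ABGJ18}. To our knowledge, the best earlier bounds in
terms of the dimension $N$ alone are $2^{\tilde O(\sqrt N)}$ for randomized
algorithms \cite{kalai,MSW,HZ} and exponential for deterministic ones. This is so
both for LPs and for general Markov decision processes (MDPs).

\textit{Scaling Methods:}
Approximate matrix scaling has a strongly polynomial algorithm \cite{LSW}. For
LPs, the methods of \cite{chubanov,DVZ} alternate a low-accuracy computation with
a diagonal rescaling. We follow this pattern, but choose the scalings
differently. We also use the multiscale decomposition of Frank and Tardos
\cite{FT}, applied to logarithms.

\textit{Games on Graphs:}
Suitable combinatorial LP algorithms can solve mean-payoff games \cite{ABGJ14}.
Our argument goes in the opposite direction. Quasi-polynomial algorithms for
parity games were given in \cite{calude,parys}, and one for mean-payoff games in
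\cite{openai}. The two-pass recursion with reweighting in Section~\ref{sec:rs} is
adapted from \cite{openai}, and we claim no originality for it. We prove in full
the oracle version that we need.

\medskip\noindent\textbf{\textit{Our contributions:}}
\begin{enumerate}[i)]
\item We solve every real LP exactly and deterministically in $2^{O(\log^2N)}$
operations, with polynomially bounded numbers on rational input
(Theorem~\ref{thm:lp}).
\item We obtain the same bound for computing an optimal $p$-safe policy, with no
assumption on the length of the stopping time or on the safety margin
(Theorem~\ref{thm:mdp}).
\item The main new tool is an online compression of minors. A matrix has
exponentially many minors, but their logarithms are approximately generated by
polynomially many of them. We discover generators as they are needed, and use
them to map all logarithms into a range that depends only on the dimension.
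\end{enumerate}

Section~\ref{sec:bg} formulates the problem. Section~\ref{sec:rs} presents the
recursion, and Section~\ref{sec:crs} the main algorithm. Section~\ref{sec:app}
returns to reach-avoid problems, and Section~\ref{sec:end} concludes. The longer
proofs are in the Appendix.

\section{Background and Problem Formulation}\label{sec:bg}

Consider an MDP with finite state set $\mathcal X$, finite action set
$\mathcal A$, transition probabilities $P(x,a,y)$ and real costs $c(x,a)$. As in
\cite{MWB}, $\mathcal X$ is partitioned into a living set $H$, an unsafe set $U$
and a goal set $E$, and only $E$ is terminal. The initial state is $x_0\in H$.
Write $\tau_D$ for the hitting time of a set $D$. Policies may be randomized and
history dependent.

\begin{defn}[$p$-safety]
A policy $\pi$ is $p$-safe if $S_\pi:=\mathbb P_\pi[\tau_U<\tau_E]\le p$.
\end{defn}

\begin{assum}\label{as:transient}
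Every stationary deterministic policy reaches $E$ almost surely from every state.
\end{assum}

\noindent\textbf{\textit{The planning problem:}} Minimize
$V_\pi:=\mathbb E_\pi\sum_{t<\tau_E}c(X_t,A_t)$ over all $p$-safe policies.

\medskip
Let $\kappa(x,a)=\sum_{y\in U}P(x,a,y)$. We use variables $\gamma\ge0$ on
$H\times\mathcal A$ and $\beta\ge0$ on $(H\cup U)\times\mathcal A$. They count
expected visits before $\tau_U$ and from $\tau_U$ onward. The LP is
\begin{equation}\label{eq:lp}
\begin{aligned}
\min\quad&\langle\gamma,c\rangle+\langle\beta,c\rangle\\
\text{s.t.}\quad
&\sum_a\gamma(y,a)=\one[y=x_0]+\sum_{x,a}\gamma(x,a)P(x,a,y),&&y\in H,\\
&\sum_a\beta(y,a)=\one[y\in U]\sum_{x,a}\gamma(x,a)P(x,a,y)
 +\sum_{x,a}\beta(x,a)P(x,a,y),&&y\in H\cup U,\\
&\langle\gamma,\kappa\rangle\le p.
\end{aligned}
\end{equation}

\begin{defn}[Model of computation]
An \emph{operation} is an addition, subtraction, multiplication, division or
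comparison of real numbers. The only built-in constants are $0$ and $1$. An
algorithm is \emph{strongly quasi-polynomial} if it uses $2^{(\log N)^{O(1)}}$
operations on inputs of dimension $N$ and, on rational input of bit length $L$,
forms only numbers of bit length $\poly(L)$.
\end{defn}

Rounding, roots and logarithms are not operations. Auxiliary integers are
handled bit by bit, and these steps are counted. All logarithms are to base $2$,
with $\log0=-\infty$. We write $[n]=\{1,\dots,n\}$ and
$\mu(I)=\sum_{i\in I}\mu_i$.

We use four classical results.
\begin{enumerate}[(F1)]
\item For every subspace $W\subseteq\R^n$ there are nonnegative $u\in W$ and
$v\in W^\perp$ such that all entries of $u+v$ are positive \cite{tucker}.
\item Determinants, kernel bases and solutions of linear equations can be
computed in polynomially many operations, with numbers of polynomial length
\cite{edmonds}.
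\item Feasibility of rational linear inequalities can be decided in time
polynomial in their bit length \cite{khachiyan}.
\item Given rational $\alpha_1,\dots,\alpha_r$ and $\varepsilon\in(0,1)$, a
polynomial-time algorithm finds integers $q,\nu_1,\dots,\nu_r$ with
$1\le q\le2^{r(r+1)/4}\varepsilon^{-r}$ and $|q\alpha_j-\nu_j|\le\varepsilon$ for
all $j$ \cite[Proposition~1.39]{LLL}.
\end{enumerate}

In (F1), orthogonality shows that $\supp u$ and $\supp v$ partition $[n]$, and
that $\supp u$ contains the support of every nonnegative vector in $W$. The
\emph{support problem} is to compute $\supp u$ from $W$. Linear programming
reduces to it, as recalled in the proof of Theorem~\ref{thm:lp}. We exclude the
trivial cases $W=\{0\}$ and $W=\R^n$, so $n\ge2$.

\section{Recursive Scaling (RS) Algorithm}\label{sec:rs}

Replacing $u_i$ by $u_i2^{-z_i}$ and $v_i$ by $v_i2^{z_i}$ preserves
orthogonality. After such a scaling, a low-accuracy computation can classify the
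largest coordinates of the two vectors. This section turns that ability into a
classification of all coordinates.

Fix unknown vectors $\xi,\zeta\in(\R\cup\{-\infty\})^n$, to be thought of as
$\log u$ and $\log v$. For $z\in\R^n$ and $w>0$, put
\begin{align*}
f^+(z)&=\max_i(\xi_i-z_i),&
I^+(z,w)&=\{i:\xi_i>-\infty,\ \xi_i-z_i\ge f^+(z)-w\},\\
f^-(z)&=\max_i(\zeta_i+z_i),&
I^-(z,w)&=\{i:\zeta_i>-\infty,\ \zeta_i+z_i\ge f^-(z)-w\}.
\end{align*}

\begin{defn}[Sign oracle]
A sign oracle receives $z$ and returns a set $J\subseteq[n]$. The answer is
\emph{valid} for $(\xi,\zeta)$ if $I^+(z,1)\subseteq J$ and
$I^-(z,1)\cap J=\emptyset$.
\end{defn}

In Algorithm~\ref{alg:rs}, the width $w$ is a power of two. The weights
$\mu^+,\mu^-$ are positive vectors whose product $\mu_i^+\mu_i^-$ is the same for
all $i$. Every recursive call either multiplies this product by $4/3$ or halves
the width.

\begin{algorithm}[ht]
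\caption{$\RS(z^0,w,\mu^+,\mu^-)$}\label{alg:rs}
\begin{algorithmic}[1]
\State \textbf{if} $w\le1$ \textbf{then return} the answer of the oracle at $z^0$
\State \textbf{if} $\mu_1^+\mu_1^->1$ \textbf{then return} $\{i:\mu_i^+\le1\}$
\State $h\gets w/32$;\quad $z\gets z^0$
\Repeat \Comment{descent}
 \State $J\gets\RS(z,h,\tfrac43\mu^+,\mu^-)$
 \State $D\gets\{i\notin J:z_i>z_i^0-3w\}$;\quad $z\gets z-h\one_D$
\Until{$D=\emptyset$}
\State $z^1\gets z$
\For{$96$ iterations} \Comment{ascent}
 \State $J\gets\RS(z,h,\mu^+,\tfrac43\mu^-)$;\quad $z\gets z+h\one_J$
\EndFor
\State $z^2\gets z$;\quad $J_0\gets\RS(z^2,w/2,\mu^+,\mu^-)$
\State $(\hat\mu_i^+,\hat\mu_i^-)\gets(\tfrac23\mu_i^+,2\mu_i^-)$ for $i\in J_0$,
and $(2\mu_i^+,\tfrac23\mu_i^-)$ for $i\notin J_0$
\State $J_1\gets\RS(z^0,w,\hat\mu^+,\hat\mu^-)$
\State \textbf{return}
$\{i:z_i^1>z_i^0-2w\}\cup\{i\in J_1:z_i^2\ge z_i^0-w\}$
\end{algorithmic}
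\end{algorithm}

\begin{thm}[Guarantee of the RS algorithm]\label{thm:rs}
Let $d\ge1$ be an integer, and run $\RS(0,2^d,\one/n,\one/n)$.
\begin{enumerate}[i)]
\item Whatever the oracle answers, there are at most $(n(d+1))^{O(\log n)}$
recursive calls. All queries lie in $\frac1{16}\Z^n$. All queries and weights
have $\poly(n,d)$ bits.
\item Suppose that all answers received are valid for $(\xi,\zeta)$, and that the
finite entries of $\xi$ and $\zeta$ lie in $[-2^d,0]$. Then the output contains
every $i$ with $\xi_i>-\infty$ and no $i$ with $\zeta_i>-\infty$.
\end{enumerate}
\end{thm}

\section{Compressed Recursive Scaling (CRS) Algorithm}\label{sec:crs}

Let the rows of $A$ be a basis of $W^\perp$, and the rows of $B$ a basis of $W$.
Together these matrices have $n^2$ entries. A \emph{minor} will mean a nonzero
subdeterminant of $A$ or of $B$, with either sign.

Two obstacles separate Theorem~\ref{thm:rs} from a bound in terms of $n$ alone.
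\begin{itemize}
\item The range of $\log u$ and $\log v$ is not bounded by any function of $n$.
\item It is not enough to compress the logarithms of the input entries. The
relevant magnitudes are those of the minors, which depend on cancellations and
are too many to list.
\end{itemize}
We therefore keep a short list of minors, build a compression from that list, and
extend the list whenever the compression fails. The parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
s=16n^3,\qquad Q=8ns,\qquad M=2^{s^2}(2Q)^s,\qquad \Lambda=M^s,\qquad
R=16ns\Lambda,\\
\ell=8n,\qquad\epsilon=2n2^{-\ell},\qquad d=\lceil s\log R\rceil .
\end{gathered}
\end{equation}
Note that $d=\poly(n)$ and $n\ell<Q/2$. The next lemma will keep the list short.

\begin{lem}[Few independent magnitudes]\label{lem:few}
For any $s$ minors $t_1,\dots,t_s$ there is a nonzero
$\sigma\in\{0,\pm1\}^s$ with $\bigl|\sum_j\sigma_j\log|t_j|\bigr|\le s$.
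\end{lem}

\subsection*{Compressing logarithms}

Let $t_1,\dots,t_r$ be a list of minors with $0\le r<s$, and put
$\theta_j=\log|t_j|$. We decompose these numbers in the manner of \cite{FT}.
Start with $\rho^1=(\theta_1,\dots,\theta_r)$. Write
$\lambda_k=\|\rho^k\|_\infty$, with $\lambda_1=0$ for the empty list. While
$\lambda_k>\Lambda$, find an integer $q_k\in[1,M]$ and $\nu^k\in\Z^r$ with
\begin{equation}\label{eq:dioph}
\|q_k\rho^k/\lambda_k-\nu^k\|_\infty\le1/Q,
\quad\text{and set}\quad
\omega_k=\lambda_k/q_k,\quad\rho^{k+1}=\rho^k-\omega_k\nu^k .
\end{equation}
To find them, round $\rho^k/\lambda_k$ to multiples of $1/(2QM)$ and apply (F4)
with $\varepsilon=1/(2Q)$.

If $\rho_j^k/\lambda_k\in\{0,\pm1\}$, then \eqref{eq:dioph} and integrality force
$\rho_j^{k+1}=0$. So the support shrinks at every step, and the process stops
with $m\le r$ \emph{scales} $\omega_1,\dots,\omega_m$. Put
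$\delta_k=s(\lambda_k+1)$ for $k\le m+1$. Since $\omega_k>\Lambda/M$ and
$\lambda_{k+1}\le\omega_k/Q$, we have
\begin{equation}\label{eq:gap}
\omega_k\ge Q,\qquad\delta_{k+1}\le\frac{\omega_k}{4n}\quad(k\le m),\qquad
\delta_{m+1}\le2s\Lambda .
\end{equation}

\begin{defn}[Regular number]
A real number $\theta$ is \emph{regular} for the list if there are integers
$\alpha_1,\dots,\alpha_m$ such that the remainders
$\theta^{(k)}=\theta-\sum_{l<k}\alpha_l\omega_l$ satisfy
$|\theta^{(k)}|\le\delta_k$ for $k=1,\dots,m+1$. Its \emph{compression} is
\[
\phi(\theta)=\sum_{k=1}^m\alpha_kR^{m+1-k}+\theta^{(m+1)} .
\]
\end{defn}

By \eqref{eq:gap}, the digit $\alpha_k$ must be the integer nearest to
$\theta^{(k)}/\omega_k$. Hence $\phi$ is well defined, and regularity can be
tested one digit at a time.

\begin{lem}[Compression]\label{lem:comp}
\leavevmode
\begin{enumerate}[i)]
\item If $|\theta-\sum_{j\le r}\sigma_j\theta_j|\le s$ for some
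$\sigma\in\{0,\pm1\}^r$, then $\theta$ is regular.
\item Every regular $\theta$ satisfies $|\phi(\theta)|\le R^s/(4n)$.
\item Let $T$ be a signed sum of at most $2n$ regular numbers, and let $T'$ be
the same signed sum of their compressions. Then $T=T'$, or both are at least
$Q/2$, or both are at most $-Q/2$.
\end{enumerate}
\end{lem}

Call a minor $t$ regular if $\log|t|$ is regular, and then put
$t^\sharp=\operatorname{sign}(t)\,2^{\phi(\log|t|)}$. Put $0^\sharp=0$. A vector
is regular if each entry is zero or a regular minor, and $\sharp$ acts on it
entrywise. The numbers $t^\sharp$ need not be the minors of any matrix.
Nevertheless, compression almost preserves orthogonality.

\begin{lem}[Compressed solutions]\label{lem:wit}
\leavevmode
\begin{enumerate}[i)]
\item If $a,b\in\R^n$ are regular and $\langle a,b\rangle=0$, then
$|\langle a^\sharp,b^\sharp\rangle|\le\epsilon\max_j|a_j^\sharp b_j^\sharp|$.
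\item For every nonnegative $u\in\R^n$ there is a nonnegative $\tilde u$ with the
same support, and with $\log\tilde u_j\in[-R^s,0]$ on that support, such that
\[
|\langle a^\sharp,\tilde u\rangle|\le\epsilon\max_j|a_j^\sharp\tilde u_j|
\qquad\text{for every regular $a$ with }\langle a,u\rangle=0 .
\]
\end{enumerate}
\end{lem}

Part ii) assumes nothing about the entries of $u$. We apply it to the vectors
$u,v$ of (F1). The resulting vectors $\tilde u,\tilde v$ depend on the list, and
they appear only in the analysis.

\subsection*{The compressed sign oracle}

Given $z$, the oracle runs an elimination in which compressed magnitudes choose
the pivots. For $k=1,\dots,\dim W^\perp$, having chosen the columns
$j_1,\dots,j_{k-1}$, it computes
\begin{equation}\label{eq:row}
a_j^k=\det A[\,1,\dots,k\,;\,j_1,\dots,j_{k-1},j\,],\qquad j\in[n].
\end{equation}
The brackets list the rows and the columns used. If some nonzero $a_j^k$ is not
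regular, the oracle stops and reports this minor. Otherwise it chooses $j_k$ to
maximize $|(a_j^k)^\sharp|2^{z_j}$, and defines
\[
\bar A_{kj}=\frac{(a_j^k)^\sharp\,2^{z_j}}{(a_{j_k}^k)^\sharp\,2^{z_{j_k}}}
\in[-1,1].
\]
It then treats $B$ in the same way with $-z$ in place of $z$. This reports an
irregular minor or defines a matrix $\bar B$.

Finally, the oracle computes a rational matrix $\hat A$ whose entries have $O(n)$
bits and are within $\epsilon/n$ of those of $\bar A$. Using (F3), it returns the
set of all $i$ for which the system
\begin{equation}\label{eq:small}
y\in[0,1]^n,\qquad y_i\ge\tfrac12,\qquad\|\hat Ay\|_\infty\le2\epsilon
\end{equation}
is feasible.

\begin{lem}[Validity]\label{lem:valid}
Whenever the compressed oracle returns a set, this set is valid for
$(\xi,\zeta)=(\log\tilde u,\log\tilde v)$.
\end{lem}

Logarithms and the numbers $t^\sharp$ are only represented symbolically.

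\begin{lem}[Implementation]\label{lem:impl}
Constructing the scales takes $\poly(n)$ operations. So does one oracle call at a
point $z\in\frac1{16}\Z^n$ with $\poly(n)$ bits. On rational input of bit length
$L$, all numbers formed have $\poly(L)$ bits.
\end{lem}

\begin{algorithm}[ht]
\caption{CRS algorithm}\label{alg:crs}
\begin{algorithmic}[1]
\State \textbf{Input:} bases $A$ of $W^\perp$ and $B$ of $W$
\State \textbf{Initialize:} an empty list of minors
\Loop
 \State Construct the scales \eqref{eq:dioph} from the list
 \State Run $\RS(0,2^d,\one/n,\one/n)$ with the compressed oracle
 \If{the oracle reports an irregular minor}
  \State Abandon the run and append the minor to the list
 \Else
  \State \textbf{return} the output of the run
 \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{thm}[Guarantee of the CRS algorithm]\label{thm:crs}
Algorithm~\ref{alg:crs} solves the support problem in $2^{O(\log^2n)}$
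operations. On rational input of bit length $L$, all numbers formed have
$\poly(L)$ bits.
\end{thm}

\begin{proof}
Suppose that the list reached length $s$. Take $\sigma$ from Lemma~\ref{lem:few},
and let $k$ be its last nonzero position. Then $\log|t_k|$ is within $s$ of a
$\{0,\pm1\}$-combination of $\log|t_1|,\dots,\log|t_{k-1}|$. By
Lemma~\ref{lem:comp}~i), $t_k$ was regular when it was appended, a contradiction.
Hence there are at most $s$ runs.

Since $d=\poly(n)$, Theorem~\ref{thm:rs}~i) and Lemma~\ref{lem:impl} bound the
cost of each run by $2^{O(\log^2n)}$. They also bound the lengths of the numbers.
In the last run, every answer is valid for $(\log\tilde u,\log\tilde v)$ by
Lemma~\ref{lem:valid}. The finite entries of these vectors lie in
$[-R^s,0]\subseteq[-2^d,0]$. By Theorem~\ref{thm:rs}~ii), the output contains
$\supp u$ and avoids $\supp v$. It therefore equals $\supp u$.
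\end{proof}

\begin{thm}[Linear programming is strongly quasi-polynomial]\label{thm:lp}
Consider a real LP with at most $N$ variables and at most $N$ constraints, where
$N\ge2$. A deterministic algorithm returns exact primal and dual optimal
solutions, or correctly reports infeasibility or unboundedness, in
$2^{O(\log^2N)}$ operations. On rational input of bit length $L$, all numbers
formed have $\poly(L)$ bits.
\end{thm}

\begin{proof}
Slack variables and the splitting of free variables bring any system of linear
inequalities to the form $Cy=b$, $y\ge0$. This system is feasible if and only if
some nonnegative vector in $W=\ker[\,C,\,-b\,]$ has a positive last coordinate.
Theorem~\ref{thm:crs} decides this.

To find a solution of a feasible system, visit the columns of $C$ in turn, and
delete a column whenever the system stays feasible without it. Every nonnegative
solution of the remaining system is strictly positive. Its columns are therefore
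independent, since otherwise we could move along a kernel vector until a
coordinate vanished. So (F2) gives the solution.

For an LP, first test primal feasibility. Then solve the system consisting of the
primal constraints, the dual constraints and equality of the two objective
values. By LP duality, its solutions are the optimal pairs. If the primal is
feasible and this system is not, the LP is unbounded. In total we solve $O(N)$
support problems of dimension $O(N)$, each formed directly from the input.
\end{proof}

\section{Application to Reach-Avoid Problems}\label{sec:app}

\begin{thm}[Exact $p$-safe planning]\label{thm:mdp}
Let Assumption~\ref{as:transient} hold, and let $N=|\mathcal X||\mathcal A|$. A
deterministic strongly quasi-polynomial algorithm computes an optimal $p$-safe
policy, or reports that no $p$-safe policy exists, in $2^{O(\log^2N)}$
operations. The policy depends only on the current state and on whether $U$ has
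been visited.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:lp}, it suffices to check that \eqref{eq:lp} is an exact
formulation. The argument is standard \cite{altman}.

Start from $E$, and repeatedly add every state at which all actions enter the
current set with positive probability. This exhausts $\mathcal X$, since
otherwise a stationary deterministic policy could avoid $E$ forever. Hence, from
any history, every policy reaches $E$ within $|\mathcal X|$ steps with a
probability bounded away from zero. So the expected visit counts
$(\gamma,\beta)$ of any policy are finite. They satisfy the two flow equations,
the objective equals $V_\pi$, and $\langle\gamma,\kappa\rangle=S_\pi$.

Conversely, let $(\gamma,\beta)$ be feasible. Choose actions in proportion to
$\gamma$ before $\tau_U$ and in proportion to $\beta$ from then on, arbitrarily
where the weights vanish. This gives a transient Markov chain on the nonterminal
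states augmented by one bit. The state marginals of $(\gamma,\beta)$ solve the
flow equations of this chain, and by transience the solution is unique. So
$(\gamma,\beta)$ are the visit counts of the policy.
\end{proof}

\begin{rem}
The extended LP of the pSRL algorithm \cite{MWB} has
$O(|\mathcal X|^2|\mathcal A|)$ variables and constraints. Once its coefficients
are given, its feasibility test and its solution take $2^{O(\log^2N)}$
operations, independently of the stopping time, the margin and the episode.
Theorem~\ref{thm:lp} applies equally to the LPs for average-cost MDPs and for
discounted MDPs with the discount factor as part of the input.
\end{rem}

\section{Conclusion and Future Works}\label{sec:end}

We have shown that reach-avoid planning, and linear programming in general, can
be done exactly in a quasi-polynomial number of operations that depends only on
the dimensions. The bound is not polynomial, so this does not settle Smale's
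ninth problem. The constants are large, and we make no claim of practical
efficiency. The entropy-regularized program of \cite{MWB} is not linear and is
not covered.

The only superpolynomial part of the algorithm is the recursion of
Section~\ref{sec:rs}. Any procedure with the guarantee of Theorem~\ref{thm:rs}
and running time $\poly(n,d)$ would, by the same proof, give a strongly
polynomial algorithm for linear programming. Finding one is the natural next
problem.

\begin{thebibliography}{99}\small
\bibitem{MWB} A. Mazumdar, R. Wisniewski and M. L. Bujorianu, ``Provably safe
reinforcement learning for stochastic reach-avoid problems with entropy
regularization,'' arXiv:2601.08646, 2026.
\bibitem{altman} E. Altman, \emph{Constrained Markov Decision Processes}. Chapman
\& Hall/CRC, 1999.
\bibitem{WB} R. Wisniewski and M. L. Bujorianu, ``Probabilistic safety guarantees
for Markov decision processes,'' \emph{IEEE Trans. Automat. Control}, 2023.
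\bibitem{LDK} M. Littman, T. Dean and L. Kaelbling, ``On the complexity of
solving Markov decision problems,'' \emph{UAI}, 1995.
\bibitem{smale} S. Smale, ``Mathematical problems for the next century,''
\emph{Math. Intelligencer}, 1998.
\bibitem{efroni} Y. Efroni, S. Mannor and M. Pirotta, ``Exploration-exploitation
in constrained MDPs,'' arXiv:2003.02189, 2020.
\bibitem{bura} A. Bura et al., ``DOPE: Doubly optimistic and pessimistic
exploration for safe reinforcement learning,'' \emph{NeurIPS}, 2022.
\bibitem{yu} K. Yu, D. Lee, W. Overman and D. Lee, ``Improved regret bound for
safe reinforcement learning via tighter cost pessimism and reward optimism,''
arXiv:2410.10158, 2024.
\bibitem{ZZFD} R. Zhou, Z. Zhang, M. Fazel and S. S. Du, ``Asymptotically optimal
regret for reinforcement learning without horizon dependence,''
arXiv:2607.19854, 2026.
\bibitem{ye} Y. Ye, ``The simplex and policy-iteration methods are strongly
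polynomial for the Markov decision problem with a fixed discount rate,''
\emph{Math. Oper. Res.}, 2011.
\bibitem{fearnley} J. Fearnley, ``Exponential lower bounds for policy
iteration,'' \emph{ICALP}, 2010.
\bibitem{postye} I. Post and Y. Ye, ``The simplex method is strongly polynomial
for deterministic Markov decision processes,'' \emph{Math. Oper. Res.}, 2015.
\bibitem{khachiyan} L. G. Khachiyan, ``A polynomial algorithm in linear
programming,'' \emph{Dokl. Akad. Nauk SSSR}, 1979.
\bibitem{tardos} \'E. Tardos, ``A strongly polynomial algorithm to solve
combinatorial linear programs,'' \emph{Oper. Res.}, 1986.
\bibitem{VY} S. Vavasis and Y. Ye, ``A primal-dual interior point method whose
running time depends only on the constraint matrix,'' \emph{Math. Program.},
1996.
\bibitem{DHNV} D. Dadush, S. Huiberts, B. Natura and L. V\'egh, ``A
scaling-invariant algorithm for linear programming whose running time depends
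only on the constraint matrix,'' \emph{STOC}, 2020.
\bibitem{DKNOV} D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. V\'egh, ``A
strongly polynomial algorithm for linear programs with at most two nonzero
entries per row or column,'' \emph{STOC}, 2024.
\bibitem{ABGJ18} X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig,
``Log-barrier interior point methods are not strongly polynomial,'' \emph{SIAM J.
Appl. Algebra Geom.}, 2018.
\bibitem{kalai} G. Kalai, ``A subexponential randomized simplex algorithm,''
\emph{STOC}, 1992.
\bibitem{MSW} J. Matou\v{s}ek, M. Sharir and E. Welzl, ``A subexponential bound
for linear programming,'' \emph{Algorithmica}, 1996.
\bibitem{HZ} T. D. Hansen and U. Zwick, ``An improved version of the
Random-Facet pivoting rule for the simplex algorithm,'' \emph{STOC}, 2015.
\bibitem{LSW} N. Linial, A. Samorodnitsky and A. Wigderson, ``A deterministic
strongly polynomial algorithm for matrix scaling and approximate permanents,''
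\emph{Combinatorica}, 2000.
\bibitem{chubanov} S. Chubanov, ``A polynomial projection algorithm for linear
feasibility problems,'' \emph{Math. Program.}, 2015.
\bibitem{DVZ} D. Dadush, L. V\'egh and G. Zambelli, ``Rescaling algorithms for
conic feasibility,'' \emph{Math. Oper. Res.}, 2020.
\bibitem{FT} A. Frank and \'E. Tardos, ``An application of simultaneous
Diophantine approximation in combinatorial optimization,'' \emph{Combinatorica},
1987.
\bibitem{ABGJ14} X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig,
``Combinatorial simplex algorithms can solve mean payoff games,'' \emph{SIAM J.
Optim.}, 2014.
\bibitem{calude} C. Calude, S. Jain, B. Khoussainov, W. Li and F. Stephan,
``Deciding parity games in quasipolynomial time,'' \emph{STOC}, 2017.
\bibitem{parys} P. Parys, ``Parity games: Zielonka's algorithm in
quasi-polynomial time,'' \emph{MFCS}, 2019.
\bibitem{openai} OpenAI, ``Deterministic quasi-polynomial-time mean-payoff
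games,'' preprint, 2026. Cited from memory; nothing from it is used without
proof.
\bibitem{tucker} A. W. Tucker, ``Dual systems of homogeneous linear relations,''
in \emph{Linear Inequalities and Related Systems}. Princeton Univ. Press, 1956.
\bibitem{edmonds} J. Edmonds, ``Systems of distinct representatives and linear
algebra,'' \emph{J. Res. Nat. Bur. Standards B}, 1967.
\bibitem{LLL} A. K. Lenstra, H. W. Lenstra and L. Lov\'asz, ``Factoring
polynomials with rational coefficients,'' \emph{Math. Ann.}, 1982.
\end{thebibliography}

\section*{Appendix}

We begin with the invariant of Algorithm~\ref{alg:rs}.

\begin{lem}\label{lem:inv}
Suppose that all oracle answers received during a call
$\RS(z^0,w,\mu^+,\mu^-)$ are valid. Then its output $J^*$ has both of the
following properties.
\begin{itemize}
\item[$(+)$] If $\mu^+(I^+(z^0,12w))\le1$, then $I^+(z^0,w)\subseteq J^*$.
\item[$(-)$] If $\mu^-(I^-(z^0,12w))\le1$, then $I^-(z^0,w)\cap J^*=\emptyset$.
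\end{itemize}
\end{lem}

\begin{proof}
Since $3w=96h$, the descent has at most $96n+1$ iterations. The recursion is
therefore finite, and we use induction on it.

If $w\le1$, both claims follow from validity. Suppose that the call returns in
line~2. Under the hypothesis of $(+)$, each $i\in I^+(z^0,w)$ has $\mu_i^+\le1$
and is returned. Under the hypothesis of $(-)$, each $i\in I^-(z^0,w)$ has
$\mu_i^-\le1$. Hence $\mu_i^+>1$, and $i$ is not returned.

Now consider a call that recurses. Translate so that $z^0=0$. The claim for a
vector with no finite entry is empty. Otherwise, adding constants to $\xi$ and
$\zeta$ does not change the sets $I^\pm$, so we may assume $f^\pm(0)=0$. Put
$\Sigma^\pm=I^\pm(0,12w)$. Every point $z$ used in this call lies in
$[-3w,3w]^n$, so $|f^\pm(z)|\le3w$. It follows that
\begin{equation}\label{eq:nest}
I^\pm(z,12w')\subseteq\Sigma^\pm\qquad\text{for all }w'\le w/2 .
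\end{equation}

\emph{Proof of $(+)$.} Assume $\mu^+(\Sigma^+)\le1$, and let $\xi_i\ge-w$. If
$z_i^1>-2w$, then $i\in J^*$. Otherwise $f^+(z^1)\ge\xi_i-z_i^1\ge w>0$, so $f^+$
increased during the descent. Let $z$ be the point at the start of the last
iteration that increased it, and put $F=I^+(z,12h)\subseteq\Sigma^+$.

We claim that $\mu^+(F)>3/4$. If not, the induction hypothesis gives
$I^+(z,h)\subseteq J$ in that iteration. Then only coordinates with
$\xi_j-z_j<f^+(z)-h$ move, each by $h$, and $f^+$ cannot increase.

That iteration raises $f^+$ by at most $h$, later descent iterations do not raise
it, and $z^1\le z$. Hence $F\subseteq I^+(z^1,13h)$.

In each ascent iteration, \eqref{eq:nest} and the induction hypothesis give
$I^+(z,h)\subseteq J$ at the current point $z$. So $f^+$ falls by exactly $h$,
while each $\xi_j-z_j$ falls by at most $h$. This has two consequences:
\[
F\subseteq I^+(z^2,13h)\subseteq I^+(z^2,w/2),\qquad
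f^+(z^2)=f^+(z^1)-3w\le0 .
\]
The second gives $z_i^2\ge\xi_i\ge-w$. The first, with \eqref{eq:nest} and the
induction hypothesis, gives $F\subseteq J_0$. Thus
$\mu^+(\Sigma^+\setminus J_0)<1/4$, and
\[
\hat\mu^+(\Sigma^+)=\tfrac23\mu^+(\Sigma^+)
+\tfrac43\mu^+(\Sigma^+\setminus J_0)\le1 .
\]
By the induction hypothesis $i\in J_1$, and so $i\in J^*$.

\emph{Proof of $(-)$.} Assume $\mu^-(\Sigma^-)\le1$, and let $\zeta_i\ge-w$. The
last descent call is made at $z^1$. By \eqref{eq:nest} and the induction
hypothesis, its output omits any maximizer $j$ of $\zeta_j+z_j^1$. Since
$D=\emptyset$, we have $z_j^1=-3w$. Hence $f^-(z^1)\le-3w$, and so
$z_i^1\le-2w$. If also $z_i^2<-w$, then $i\notin J^*$.

Otherwise $f^-(z^2)\ge-2w>f^-(z^1)$, so $f^-$ increased during the ascent. Let
$z$ be the point at the start of the last iteration that increased it, and put
$F=I^-(z,12h)\subseteq\Sigma^-$. If $\mu^-(F)\le3/4$, then
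$I^-(z,h)\cap J=\emptyset$ and $f^-$ cannot increase. So $\mu^-(F)>3/4$. Since
$f^-(z^2)\le f^-(z)+h$ and $z^2\ge z$, we have $F\subseteq I^-(z^2,13h)$. As
before, it follows that $F\cap J_0=\emptyset$, and
\[
\hat\mu^-(\Sigma^-)=\tfrac23\mu^-(\Sigma^-)+\tfrac43\mu^-(\Sigma^-\cap J_0)\le1 .
\]
Hence $i\notin J_1$, and so $i\notin J^*$.
\end{proof}

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:rs}:}}
A call has at most $96n+98$ children that multiply the product of the weights by
$4/3$, and one further child that halves the width. No child increases the width.
The product starts at $n^{-2}$. So a path from the root has at most
$k=\lfloor2\log n/\log(4/3)\rfloor+1$ steps of the first kind and at most $d$
steps of the second.

A path with $j$ steps of the first kind is determined by the choices at those
steps and by the lengths of the $j+1$ runs of halving steps around them. The
number of calls is therefore at most
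\[
\sum_{j=0}^k(96n+98)^j(d+1)^{j+1}=(n(d+1))^{O(\log n)} .
\]
Points are moved only when $w\ge2$, hence by multiples of $1/16$. Each level of
the recursion moves them by at most $3\cdot2^d$ in each coordinate. The weights
change at most $k$ times along a path. This proves i).

For ii), the initial weights have total mass one, and the sets $I^\pm(0,2^d)$
consist of all finite coordinates. Apply Lemma~\ref{lem:inv}. \qed

\medskip\noindent\textbf{\textit{Proof of Lemma~\ref{lem:few}:}}
Regard the $n^2$ entries of $A$ and $B$ as indeterminates. Each $t_j$ is the
value of an integer polynomial $F_j$ that has degree at most one in each
indeterminate, and whose coefficients have absolute sum at most $n!\le n^n$. For
$I\subseteq[s]$, put $F_I=\prod_{j\in I}F_j$.

There are $2^{2^s}$ families $\mathcal I$ of subsets of $[s]$. For each of them,
$\sum_{I\in\mathcal I}F_I$ has degree at most $s$ in each indeterminate, and
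integer coefficients of absolute value at most $2^sn^{ns}$. The logarithm of the
number of such polynomials is at most
\[
(s+1)^{n^2}(s+2+ns\log n)\le2^{4n^3}\cdot2^{2n^3}<2^s .
\]
Here we used $s+1\le32n^3\le2^{4n}$ and $s+2+ns\log n\le32n^5\le2^{2n^3}$, which
hold for $n\ge2$. So two different families have the same sum. Their difference
is a polynomial identity $\sum_Ie_IF_I=0$, where the $e_I\in\{0,\pm1\}$ are not
all zero.

Evaluate this identity at the given matrices. No $F_I$ vanishes there, and there
are at most $2^s$ terms. Hence there are at least two nonzero terms, and the
largest is at most $2^s$ times the second largest in absolute value. If these
terms belong to $I\ne I'$, then $\sigma=\one_I-\one_{I'}$ has the required
property. \qed

\medskip\noindent\textbf{\textit{Proof of Lemma~\ref{lem:comp}:}}
For i), write $\theta=\langle\sigma,\rho^1\rangle+e$ with $|e|\le s$, and take
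$\alpha_k=\langle\sigma,\nu^k\rangle$. Then
$\theta^{(k)}=\langle\sigma,\rho^k\rangle+e$, so
$|\theta^{(k)}|\le r\lambda_k+s\le\delta_k$.

For any regular $\theta$ we have $|\alpha_k|\omega_k\le\delta_k+\delta_{k+1}$ and
$\lambda_k\le M\omega_k$. Hence $|\alpha_k|\le sM+s+1\le2s\Lambda$. Also
$|\theta^{(m+1)}|\le2s\Lambda$. Therefore, for $0\le k\le m$,
\begin{equation}\label{eq:tail}
\Bigl|\sum_{l>k}\alpha_lR^{m+1-l}+\theta^{(m+1)}\Bigr|
\le4s\Lambda R^{m-k}=\frac{R^{m+1-k}}{4n}.
\end{equation}
The case $k=0$ gives ii), because $m+1\le s$.

For iii), let $g_k$ be the signed sum of the $k$-th digits. If all $g_k$ vanish,
then $T=T'$. Otherwise let $k$ be the first index with $g_k\ne0$. There are at
most $2n$ summands, so \eqref{eq:gap} and \eqref{eq:tail} give
\[
|T-g_k\omega_k|\le\tfrac12\omega_k,\qquad
|T'-g_kR^{m+1-k}|\le\tfrac12R^{m+1-k}.
\]
Both $T$ and $T'$ thus have the sign of the integer $g_k$. Since
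$\omega_k\ge Q$ and $R\ge Q$, both have absolute value at least $Q/2$. \qed

\medskip\noindent\textbf{\textit{Proof of Lemma~\ref{lem:wit}:}}
Both parts use one observation. Let $y\ne0$ satisfy $\sum_jy_j=0$, and let $y'$
have the same sign pattern as $y$. Let $i$ maximize $|y_i|$. On the support, put
$\Delta_j=\log|y_j/y_i|\le0$ and $\Delta_j'=\log|y_j'/y_i'|$. Suppose that for
each such $j$,
\begin{equation}\label{eq:alt}
\Delta_j'=\Delta_j\qquad\text{or}\qquad\max(\Delta_j,\Delta_j')\le-\ell .
\end{equation}
Then
\[
\Bigl|\sum_jy_j'\Bigr|
=|y_i'|\,\Bigl|\sum_j\Bigl(\frac{y_j'}{y_i'}-\frac{y_j}{y_i}\Bigr)\Bigr|
\le2n2^{-\ell}|y_i'|\le\epsilon\max_j|y_j'| .
\]
If $y=0$, then $y'=0$ and the conclusion is trivial.

For i), take $y_j=a_jb_j$ and $y_j'=a_j^\sharp b_j^\sharp$. Then $\Delta_j$ is a
nonpositive signed sum of four regular numbers. Lemma~\ref{lem:comp}~iii) gives
\eqref{eq:alt}.

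For ii), we obtain $\xi=\log\tilde u$ on $\supp u$ from a finite system of
difference constraints. For all $i,j\in\supp u$ and all regular minors $t,t'$,
put $\Delta=\log|t'u_j|-\log|tu_i|$. Whenever $\Delta\le\ell$, impose
\begin{equation}\label{eq:diff}
\xi_j-\xi_i\le\phi(\log|t|)-\phi(\log|t'|)+\max(\Delta,-\ell).
\end{equation}
View this constraint as an arc from $i$ to $j$ whose length is the right-hand
side.

Consider a simple directed cycle, possibly a loop. Its length is $T'+e$, where
$T'$ is a signed sum of at most $2n$ compressions and $|e|\le n\ell<Q/2$. The
vector $\log u$ satisfies every constraint once $\phi$ is replaced by the
identity. So the corresponding uncompressed sum $T$ satisfies $T+e\ge0$, and in
particular $T>-Q/2$. By Lemma~\ref{lem:comp}~iii), either $T'=T$ or $T'\ge Q/2$.
In both cases $T'+e\ge0$.

Thus there is no negative cycle. Let $\xi_j$ be the least length of a path ending
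at $j$, the empty path included. Then \eqref{eq:diff} holds. By
Lemma~\ref{lem:comp}~ii),
\[
0\ge\xi_j\ge-n\bigl(R^s/(2n)+\ell\bigr)\ge-R^s .
\]
Set $\tilde u_j=2^{\xi_j}$ on $\supp u$, and $\tilde u_j=0$ elsewhere.

Now let $a$ be regular with $\langle a,u\rangle=0$. Take $y_j=a_ju_j$ and
$y_j'=a_j^\sharp\tilde u_j$. Constraint \eqref{eq:diff} with $t=a_i$ and $t'=a_j$
says that $\Delta_j'\le\max(\Delta_j,-\ell)$. If $\Delta_j<-\ell$, this gives
\eqref{eq:alt}. If $\Delta_j\ge-\ell$, the constraint with the roles of $i$ and
$j$ exchanged is also present, and it says that $-\Delta_j'\le-\Delta_j$. So
$\Delta_j'=\Delta_j$, and \eqref{eq:alt} holds again. \qed

\medskip\noindent\textbf{\textit{Proof of Lemma~\ref{lem:valid}:}}
Expand \eqref{eq:row} along its last column. This shows that $a^k$ is a
combination of the first $k$ rows of $A$. The coefficient of row $k$ is
$a^{k-1}_{j_{k-1}}\ne0$, or $1$ if $k=1$. So $a^k$ is a nonzero vector of
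$W^\perp$, and $j_k$ is well defined.

Row $k$ of $\bar A$ vanishes at $j_1,\dots,j_{k-1}$ and equals $1$ at $j_k$. For
any coefficient vector $\alpha$, coordinate $j_k$ of $\bar A^\top\alpha$
therefore gives
$|\alpha_k|\le\|\bar A^\top\alpha\|_\infty+\sum_{l<k}|\alpha_l|$. The same
argument applies to $B$, whose rows \eqref{eq:row} lie in $W$. By induction on
$k$,
\begin{equation}\label{eq:cond}
\|\alpha\|_1\le2^n\|\bar A^\top\alpha\|_2,\qquad
\|\alpha'\|_1\le2^n\|\bar B^\top\alpha'\|_2
\qquad\text{for all }\alpha,\alpha' .
\end{equation}

Put $\bar u_j=2^{\xi_j-z_j-f^+(z)}$ and $\bar v_j=2^{\zeta_j+z_j-f^-(z)}$. If
$u=0$ or $v=0$, take the corresponding vector to be zero. Both vectors lie in
$[0,1]^n$. The factors $2^{\pm z_j}$ cancel in each of the products below, and
all entries have absolute value at most one. Hence Lemma~\ref{lem:wit} gives
\begin{equation}\label{eq:orth}
\|\bar A\bar u\|_\infty\le\epsilon,\qquad
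\|\bar B\bar v\|_\infty\le\epsilon,\qquad
\max_{k,l}|(\bar A\bar B^\top)_{kl}|\le\epsilon .
\end{equation}
If $i\in I^+(z,1)$, then $\bar u_i\ge1/2$ and $y=\bar u$ solves
\eqref{eq:small}. So $i$ is returned.

Now let $i\in I^-(z,1)$, and suppose that $y$ solves \eqref{eq:small}. Then
$\|\bar Ay\|_\infty\le3\epsilon$ and
$\langle y,\bar v\rangle\ge y_i\bar v_i\ge1/4$. Put $\eta=4^n\epsilon\le1/2$. For
$g=\bar A^\top\alpha$ and $g'=\bar B^\top\alpha'$, \eqref{eq:cond} and
\eqref{eq:orth} give $|\langle g,g'\rangle|\le\eta\|g\|_2\|g'\|_2$. Hence
\[
\|g+g'\|_2^2\ge\tfrac12\bigl(\|g\|_2^2+\|g'\|_2^2\bigr).
\]
The row spaces of $\bar A$ and $\bar B$ thus meet only in $0$. By
\eqref{eq:cond}, their dimensions add up to $n$. So we can write $\bar v=g+g'$,
and then $\|g\|_2\le\sqrt{2n}\le n$. Moreover,
\[
\|g'\|_2^2=\langle\alpha',\bar B\bar v\rangle-\langle g,g'\rangle
\le(2^n\epsilon+\eta n)\|g'\|_2 ,
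\]
so $\|g'\|_2\le2\eta n$. Therefore
\[
\langle y,\bar v\rangle=\langle\alpha,\bar Ay\rangle+\langle y,g'\rangle
\le3\epsilon2^nn+2\eta n^{3/2}\le5n^2\eta=10n^32^{-6n}<\tfrac14 .
\]
This contradiction shows that $i$ is not returned. \qed

\medskip\noindent\textbf{\textit{Proof of Lemma~\ref{lem:impl}:}}
Call $g_0+\sum_jg_j\log|t_j|$ a \emph{form} if it involves at most $s+1$ minors
$t_j$, and if the coefficients are rationals that have, together with a common
denominator $g>0$, $\poly(n)$ bits. We store a form by its coefficients.

\emph{Evaluating forms.} Repeated squaring computes $t=\prod_j|t_j|^{gg_j}$ in
$\poly(n)$ operations, and the form equals $g_0+(\log t)/g$. Let $K$ be an
integer with $\poly(n)$ bits. Square $2$ repeatedly until the result exceeds
$\max(t,1/t)$ or its exponent exceeds $K$. In the first case, bisection finds
$\lfloor\log t\rfloor$ and tests whether $t$ is a power of two. Otherwise
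$|\log t|>K$. Taking $K>|gg_0|$, we can therefore decide the sign of the form
exactly.

If the form is known to be at most $2^{\poly(n)}$ in absolute value, a suitable
$K$ always yields $\lfloor\log t\rfloor$. Comparisons then give polynomially many
leading bits of $t2^{-\lfloor\log t\rfloor}\in[1,2)$. From these, bit operations
give the form to polynomially many binary places.

\emph{Counting operations.} In \eqref{eq:dioph} we have $|\nu_j^k|\le q_k$, and
$\lambda_k$ is an entry of $\rho^k$ up to sign. By induction, each $\rho_j^k$ is
a form with denominator dividing $q_1\cdots q_{k-1}\le\Lambda$ and with
coefficients of absolute sum at most $2^{k-1}$. So the $\lambda_k$, $\omega_k$
and $\delta_k$ are forms. Rounding $\rho_j^k/\lambda_k\in[-1,1]$ is a bisection
with sign tests, after which (F4) runs on rationals with $\poly(n)$ bits.

To test a minor for regularity, first check $|\theta^{(k)}|\le\delta_k$. If this
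holds and $k\le m$, then $|\theta^{(k)}/\omega_k|\le s(M+1)$, so bisection finds
$\alpha_k$. All remainders, and $\phi(\theta)$, are again forms. Choosing $j_k$
takes sign tests of differences of forms. Each nonzero entry of $\bar A$ is
$\pm2^\Delta$ for a form $\Delta\le0$. If $\Delta<-\ell$, we replace the entry by
zero. Otherwise we approximate $\Delta$, and then $2^\Delta$, to the required
$O(n)$ places. By (F2) and (F3), the determinants and the systems
\eqref{eq:small} also cost $\poly(n)$ operations.

\emph{Lengths of numbers.} On rational input, all minors have $\poly(L)$ bits,
and the auxiliary rationals have $\poly(n)$ bits. The evaluation of a form
produces numbers of length polynomial in $n$ and in the length of $t$. It remains
to bound the exponents $gg_j$ for $j\ge1$.

If $\lambda_1\le\Lambda$, there are no scales and $\phi$ is the identity. The
exponents are then $O(s)$, since the forms only compare logarithms of minors with
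each other, with $\Lambda$ and with $s(\lambda_1+1)$, up to shifts in
$\frac1{16}\Z$.

If $\lambda_1>\Lambda$, some minor has $\bigl|\log|t_j|\bigr|>\Lambda$, and hence
$\Lambda\le\poly(L)$. All denominators divide $32QMq_1\cdots q_m$, and all
coefficients $g_j$ with $j\ge1$ are at most $\poly(s)\,2^sM$ in absolute value.
So the exponents are at most $\Lambda^{O(1)}\le\poly(L)$.

In both cases $t$ has $\poly(L)$ bits. \qed

\end{document}
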